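# On structured accuracy of unstructured eigensolvers for rational matrix functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose that an eigensolver ignores the symmetry of an $n\times n$ structured rational matrix function $G$ and returns the exact spectrum of $G+\Delta$, where each coefficient of $\Delta$ has spectral norm at most $\epsilon$. We study a scalar correction of this output: average $\det(G+\Delta)$ with its mirror image and take the zeros. For T-even, T-odd and T-palindromic structures, we prove that every such zero that is not a pole has *structured* eigenvalue backward error at most $\epsilon/\sin\frac{\pi}{2n}\le n\epsilon$. Nothing is assumed about $\epsilon$, the degree, multiplicities or gaps. For pencils with these structures, no rule that uses only the computed eigenvalues and loses none of them has a constant below $\cot\frac{\pi}{2n}$. The optimal constant is therefore $2n/\pi+O(1/n)$. For Hermitian pencils with $n\ge2$, no such rule has a finite constant. However, for Hermitian, skew-Hermitian, $*$-even/odd and $*$-palindromic structures, one can add a damping term of size $\delta$ before calling the solver. The same correction then gives structured backward error at most $3n\delta$ wherever the damping is at least twice the solver's error bound. The backward errors refer to one eigenvalue at a time, and the scalar step is assumed exact.

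**Keywords:** rational matrix function, matrix polynomial, structured condition number, structured backward error, structured pseudospectrum.

**AMS subject classification.** 15A18, 15A22, 65F15, 30C15

## 1. Introduction

We consider the eigenvalue problem $G(z)x=0$ for an $n\times n$ rational matrix function (RMF)

$$
G(z)=\sum_{k=0}^d z^kA_k+\sum_{j=1}^m w_j(z)E_j, \tag{1.1}
$$

with coefficients $A_k,E_j\in\mathbb C^{n,n}$ and scalar rational weights $w_j$. Matrix polynomials are the case $m=0$. Such problems occur in vibration analysis, fluid-solid interaction and control [14], and they usually have one of the symmetries in Table 1.

Each row of the table defines a reflection $X\mapsto X^\sharp$, and $G$ is *structured* if $G^\sharp=G$. As in [8, 16], we assume that the reflection sends each weight $w_j$ to $\pm w_j$. We call the first three rows *T-structures* and the last three *$*$-structures*.

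| Structure | $X^\sharp(z)$ | $\det X^\sharp(z)$, where $\varphi=\det X$ |
|---|---|---|
| symmetric, skew-symmetric | $\pm X(z)^T$ | $(\pm1)^n\varphi(z)$ |
| T-even, T-odd | $\pm X(-z)^T$ | $(\pm1)^n\varphi(-z)$ |
| T-palindromic | $z^dX(1/z)^T$ | $z^{nd}\varphi(1/z)$ |
| Hermitian, skew-Hermitian | $\pm X(\bar z)^*$ | $(\pm1)^n\overline{\varphi(\bar z)}$ |
| $*$-even, $*$-odd | $\pm X(-\bar z)^*$ | $(\pm1)^n\overline{\varphi(-\bar z)}$ |
| $*$-palindromic | $z^dX(1/\bar z)^*$ | $z^{nd}\overline{\varphi(1/\bar z)}$ |

*Table 1: Structures and their reflections.*

A backward stable solver that ignores the structure returns the spectrum of some $\widetilde G=G+\Delta$, where $\Delta$ is small but unstructured. This is the standard model for the QZ algorithm applied to a pencil, or to the companion form of a scaled matrix polynomial [18]. We adopt it for (1.1). Ignoring the structure can be expensive.

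**Example 1.** For small $a>0$, the T-odd pencil

$$
G(z)=\begin{bmatrix}0&a^2/2&z\\-a^2/2&z&1\\ z&-1&0\end{bmatrix}
$$

has determinant $a^2z-z^3$ and eigenvalues $0,\pm a$. A T-odd perturbation of size $\epsilon\ll a^2$ keeps the determinant odd, so it moves $\pm a$ by $O(\epsilon/a)$. Adding $\epsilon$ to the $(1,1)$ entry gives the determinant $a^2z-z^3+\epsilon$ instead.

For $a=10^{-6}$ and $\epsilon=10^{-16}$, the structured error is of order $10^{-10}$. The unstructured perturbation puts the eigenvalues near $4.6\cdot10^{-6}$ times the cube roots of unity. No digit is correct, and there is no pair $\pm\lambda$ left to average.

Structured perturbation theory seeks to decide when such losses make a structure-preserving solver necessary. Structured and unstructured condition numbers were compared for matrices in [10] and for matrix polynomials in [4]. Kalita, Prajapati and Sharma [8] carried this comparison over to (1.1) and studied when the two condition numbers of a simple eigenvalue agree. Structured backward errors were studied in [1, 5, 6, 9, 15, 16], and they can be much larger than the unstructured ones.

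The usual remedy works on the coefficient matrices. One either uses a structured algorithm [3, 11], or follows an unstructured method by a structured refinement of the matrix factorization [12]. The latter approach is the closest in purpose to ours.

We ask instead whether the lost accuracy is still contained in the computed spectrum. Define the *symmetrized determinant*

$$
q(z)=\tfrac12\big(\det\widetilde G(z)+\det\widetilde G^\sharp(z)\big), \tag{1.2}
$$

and call its zeros the *symmetrized eigenvalues*. They have the exact spectral symmetry of the structure. By Table 1, $q$ depends only on the scalar function $\det\widetilde G$.

For a T-structure a constant factor in $\det\widetilde G$ is irrelevant, so its zeros and poles suffice. For instance, if a T-odd pencil has computed eigenvalues $\mu_1,\dots,\mu_n$, then the symmetrized eigenvalues solve

$$
\prod_{k=1}^n(z-\mu_k)+\prod_{k=1}^n(z+\mu_k)=0. \tag{1.3}
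$$

For a $*$-structure the phase of the constant factor is also needed.

Our results are as follows.

- For every T-structure, each symmetrized eigenvalue is an exact eigenvalue of a structured RMF within distance $\|\Delta\|/\sin\frac\pi{2n}$ of $G$ (Theorem 3.1). In Example 1, every perturbation of size $10^{-16}$ therefore yields symmetrized eigenvalues with errors of order $10^{-10}$ at most.
- For every $*$-structure, a bound of the same kind holds if a small damping term is added before the solver is called. It is valid in the region where the damping dominates the solver's error (Theorem 3.7). Two runs cover the whole plane for matrix polynomials, and one run suffices for complex Hamiltonian matrices.
- Under the same hypotheses no eigenvalue is lost, and the first order error of a simple eigenvalue is governed by the structured condition number (Theorem 3.11).
- For T-even, T-odd and T-palindromic pencils, the constant is optimal up to an additive $O(1/n)$ among all rules that see only the computed spectrum. For T-odd pencils, every rule with a finite constant agrees asymptotically with (1.3) on spectra shrinking to the origin. For Hermitian pencils, no rule has a finite constant (Theorem 3.13).

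To our knowledge, it was not known before that a correction of the spectrum alone can give a structured backward error proportional to $\|\Delta\|$, uniformly in $G$.

The proofs use several existing ideas. The role of the quadratic form $w^TAw$ in skew-symmetric perturbation problems was identified by Karow [9]. Splitting a polynomial into its real and imaginary parts is the idea behind the Hermite–Biehler theorem [17]. Probing a Hamiltonian system by a small dissipation goes back to Krein. The main new step is an analytic disc of subspaces on which the symmetrized determinant has a forced zero at the centre and no other zero.

Section 2 contains the definitions and four auxiliary results. Section 3 treats the T-structures, the $*$-structures, forward errors and optimality, in this order.

## 2. Preliminaries

We write $\|\cdot\|$ for the Euclidean norm of a vector and the spectral norm of a matrix, and $\sigma_{\min}$ for the smallest singular value. Let $f_0,\dots,f_\ell$, with $\ell=d+m$, be the functions $1,z,\dots,z^d,w_1,\dots,w_m$. For a tuple $X=(X_0,\dots,X_\ell)$ of square matrices of any common size, put

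$$
X(z)=\sum_{j=0}^\ell f_j(z)X_j,\qquad \|X\|=\max_j\|X_j\|,\qquad \alpha(z)=\sum_{j=0}^\ell|f_j(z)|.
$$

This is the norm used in [4, 8]. We identify an RMF with its coefficient tuple.

**Assumption.** All points at which an RMF is evaluated are finite and are not poles of any $w_j$.

On tuples, each reflection in Table 1 has the form

$$
(X^\sharp)_j=s_jX_{\pi(j)}^{\bullet},\qquad \bullet\in\{T,*\}, \tag{2.1}
$$

where $\pi$ is an involution of the indices and $s_j=s_{\pi(j)}=\pm1$. Thus $\sharp$ is an isometric involution. It is linear for T-structures and conjugate linear for $*$-structures. A tuple is structured if $X^\sharp=X$.

**Definition 2.1.** Let $G$ be structured. The *structured eigenvalue backward error* of $z$ is

$$
\eta^{\mathbb S}(z,G)=\min\{\|D\|:\ D^\sharp=D,\ \det(G(z)+D(z))=0\}.
$$

Let $\lambda$ be a simple eigenvalue with right and left eigenvectors $x$ and $y$. Its *structured condition number* is

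$$
\kappa^{\mathbb S}(\lambda,G)=\max\Big\{\frac{|y^*D(\lambda)x|}{|y^*G'(\lambda)x|}:\ D^\sharp=D,\ \|D\|\le1\Big\}.
$$

The sublevel sets of $\eta^{\mathbb S}(\cdot,G)$ are the structured pseudospectra of $G$.

**Remark 2.2.** Some coefficients may be kept exact. Fix a $\pi$-invariant set of indices, require all perturbations to vanish outside it, and sum only over this set in $\alpha$. Theorems 3.1 and 3.7 then hold with the same proofs.

We will use the following known results.

**Lemma 2.3** ([13]). *If $\|x\|=1$ and $x^*v\in\mathbb R$, then there is a Hermitian matrix $H$ with $Hx=v$ and $\|H\|=\|v\|$.*

**Lemma 2.4** (Grace–Walsh–Szegő; see [17, Section 3.4]). *Let $\Psi$ be a symmetric polynomial in $n$ variables that is affine in each variable and has total degree $n$. If $g_1,\dots,g_n$ lie outside a closed disc, then $\Psi(g_1,\dots,g_n)=\Psi(g,\dots,g)$ for some $g$ outside that disc.*

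**Lemma 2.5** (see [7]). *For $\|Q\|<1$, the map*

$$
m_Q(X)=(I-QQ^*)^{-1/2}(X-Q)(I-Q^*X)^{-1}(I-Q^*Q)^{1/2}
$$

*is a biholomorphic map of $\{X\in\mathbb C^{n,n}:\|X\|<1\}$ onto itself. Moreover, $I-m_Q(X)^*m_Q(X)=Y^*Y$, where $Y=(I-X^*X)^{1/2}(I-Q^*X)^{-1}(I-Q^*Q)^{1/2}$.*

The last lemma is a standard rank reduction argument, cf. [2].

**Lemma 2.6.** *Let $C,M\in\mathbb C^{n,n}$ with $M$ Hermitian. Let $x_1,\dots,x_k$ be unit vectors, and let $\theta_j\ge0$ have sum $1$. Then there is a unit vector $x$ in their span such that*

$$
x^*Cx=\sum_j\theta_jx_j^*Cx_j,\qquad x^*Mx\le\sum_j\theta_jx_j^*Mx_j .
$$

*Proof.* Put $Z=\sum_j\theta_jx_jx_j^*$ and suppose that $\operatorname{rank}Z\ge2$. The Hermitian matrices whose range lies in that of $Z$ form a real space of dimension at least $4$. Hence one of them, $Y\neq0$, satisfies the three real conditions $\operatorname{tr}Y=0$ and $\operatorname{tr}CY=0$. Choose its sign so that $\operatorname{tr}MY\le0$.

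Since $Y$ is indefinite, there is $s>0$ for which $Z+sY$ is positive semidefinite of smaller rank. Repeating this step, we arrive at a matrix $xx^*$. ∎

## 3. Structured accuracy of symmetrized eigenvalues

### 3.1. T-even/T-odd and T-palindromic structures

The following is our main result. It also covers the symmetric and skew-symmetric structures.

**Theorem 3.1.** *Let $G$ be an $n\times n$ RMF of the form (1.1) with a T-structure. Let $\Delta$ be any tuple with $\|\Delta\|\le\epsilon$, and let $q$ be the symmetrized determinant of $\widetilde G=G+\Delta$. If $q(z)=0$, then*

$$
\eta^{\mathbb S}(z,G)\le\frac{\epsilon}{\sin\frac{\pi}{2n}}\le n\epsilon. \tag{3.1}
$$

We must show that $q$ has no zeros outside a structured pseudospectrum. This is easy where $G(z)$ is far from singular. The difficulty is that $G(z)$ can be almost singular outside the structured pseudospectrum, and then either term in (1.2) may vanish.

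The proof needs four lemmas. The first converts a lower bound on $\eta^{\mathbb S}$ into two quadratic inequalities. It is essential that the second inequality holds for tuples of every size.

**Lemma 3.2.** *Let $G$ have a T-structure and let $0<\eta<\eta^{\mathbb S}(z,G)$. Then there are $\rho,t>0$ such that $A=G(z)/\rho$ satisfies*

$$
\|Aw\|^2+t|w^TAw|>\|w\|^2\qquad(w\ne0), \tag{3.2}
$$

*and, for every structured tuple $D$ of any size with $\|D\|\le\eta$, the matrix $C=D(z)/\rho$ satisfies*

$$
\|Cw\|^2+t|w^TCw|<\|w\|^2\qquad(w\ne0). \tag{3.3}
$$

*Proof.* Call a tuple *admissible* if it is structured and has norm at most $\eta$. By (2.1), admissibility is preserved by direct sums, by unimodular scalar factors, and by $D\mapsto X^TDX$ for rectangular contractions $X$. Define

$$
\begin{aligned}
\mathcal K&=\{(|w^TD(z)w|,\ \|D(z)w\|^2):\ D\text{ admissible of any size},\ \|w\|=1\},\\
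\mathcal A&=\{(|w^TG(z)w|,\ \|G(z)w\|^2):\ w\in\mathbb C^n,\ \|w\|=1\}+[0,\infty)^2 .
\end{aligned}
$$

*Claim.* Let $(a,b)\in\mathcal K$, and let $v,w\in\mathbb C^k$ satisfy $\|w\|=1$, $|w^Tv|\le a$ and $\|v\|^2\le b$. Then $v=D(z)w$ for an admissible $D$ of size $k$.

Let $D_0,w_0$ realize $(a,b)$ and put $\beta=w^Tv$. Replace $D_0$ by a unimodular multiple of $D_0\oplus(-D_0)$, and $w_0$ by $(w_0\cos\theta,w_0\sin\theta)$. For suitable choices, $v_0=D_0(z)w_0$ satisfies $w_0^Tv_0=\beta$ and $\|v_0\|^2=b$. Write

$$
v=\beta\bar w+u,\qquad v_0=\beta\bar w_0+u_0 .
$$

Then $u\perp\bar w$, $u_0\perp\bar w_0$ and $\|u\|\le\|u_0\|$. Hence

$$
X=w_0w^*+\bar u_0u^T/\|u_0\|^2
$$

is a contraction, where the second term is omitted if $u_0=0$. It satisfies $Xw=w_0$ and $X^Tv_0=v$. Thus $D=X^TD_0X$ proves the claim.

By the claim, every point of $\mathcal K$ is realized in size $2$, so $\mathcal K$ is compact. The claim also gives $\mathcal K\cap\mathcal A=\emptyset$. Otherwise $G(z)w=D(z)w$ for a unit vector $w$ and an admissible $D$, which contradicts $\eta<\eta^{\mathbb S}(z,G)$.

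Both sets are convex. For $\mathcal K$, take two realizations $(D_i,w_i)$, with phases chosen so that $w_i^TD_i(z)w_i\ge0$. Then $D_1\oplus D_2$ and $(\sqrt\theta\,w_1,\sqrt{1-\theta}\,w_2)$ realize the convex combination.

For $\mathcal A$, restrict the quadratic form $w^TG(z)w$ to the span of two given unit vectors. There it is a product $l_1(w)l_2(w)$ of linear forms. Its modulus is therefore that of the sesquilinear form $l_1(w)\overline{l_2(w)}$. Now apply Lemma 2.6 to this form and to $M=G(z)^*G(z)$.

Since $\mathcal A$ is closed, some functional $t_1a+t_2b$ has a smaller maximum on $\mathcal K$ than its infimum on $\mathcal A$. Necessarily $t_1,t_2\ge0$, and a small increase makes both positive without destroying the strict inequality. So there are $t_0,\rho>0$ with $b+t_0a<\rho^2$ on $\mathcal K$ and $b+t_0a>\rho^2$ on $\mathcal A$. Take $t=t_0/\rho$. ∎

Next we find a normal form for the graph of $A$. For $\xi=(v,w)$ and $\xi'=(v',w')$ in $\mathbb C^n\times\mathbb C^n$, put

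$$
H(\xi,\xi')=v^*v'-w^*w',\qquad B(\xi,\xi')=v^Tw'+w^Tv' .
$$

We abbreviate $H(\xi)=H(\xi,\xi)$ and $B(\xi)=B(\xi,\xi)$.

**Lemma 3.3.** *Let $A$ satisfy (3.2), and let $\sigma_{\min}(A)<1$. Then there are a basis $e_1^\pm,\dots,e_n^\pm$ of $\mathbb C^{2n}$, numbers $c_2,\dots,c_n\in[0,1)$, and $\tau_0\in(0,1)$ with $\tau_0/(1-\tau_0^2)>1/t$, such that:*

1. *the basis is $H$-orthogonal and $H(e_j^\pm)=\pm1$;*
2. *$B$ vanishes identically on $\operatorname{span}(e_1^-,e_2^+,\dots,e_n^+)$;*
3. *the graph $\mathcal W=\{(Aw,w):w\in\mathbb C^n\}$ is spanned by $\tau_0e_1^++e_1^-$ and $e_j^++\tau_0c_je_j^-$, $j=2,\dots,n$.*

*Proof.* Inequality (3.2) says that

$$
H(\xi)+\tfrac t2|B(\xi)|>0\qquad(0\ne\xi\in\mathcal W). \tag{3.4}
$$

By compactness, $|B(\xi)|\ge c\|\xi\|^2$ on $\{\xi\in\mathcal W:H(\xi)\le0\}$ for some $c>0$. Hence $|B|$ attains a minimum $\beta_1$ on the nonempty set $\{\xi\in\mathcal W:H(\xi)=-1\}$. By (3.4), $\beta_1>2/t$. Choose a minimizer $\xi_1$ with $B(\xi_1)=\beta_1$, and let $\mathcal W'$ be its $H$-orthogonal complement in $\mathcal W$.

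For $\xi\in\mathcal W'$ and small $s\in\mathbb C$,

$$
H(\xi_1+s\xi)=-1+O(|s|^2),\qquad B(\xi_1+s\xi)=\beta_1+2sB(\xi_1,\xi)+O(|s|^2).
$$

Minimality gives $B(\xi_1,\xi)=0$.

Moreover, $H$ is positive definite on $\mathcal W'$. Otherwise $H\le0$ on a two-dimensional subspace of $\mathcal W$. Such a subspace contains a nonzero vector with $B(\xi)=0$, contrary to (3.4).

By the Takagi factorization, $\mathcal W'$ has an $H$-orthonormal and $B$-orthogonal basis $\xi_2,\dots,\xi_n$ with $\beta_j:=B(\xi_j)\ge0$. The nonzero vector $\sqrt{\beta_j}\,\xi_1+i\sqrt{\beta_1}\,\xi_j$ has $B=0$ and $H=\beta_1-\beta_j$. So (3.4) gives $\beta_j<\beta_1$ for $j\ge2$.

The conjugate linear map $\mathcal J(v,w)=(\bar w,-\bar v)$ satisfies

$$
H(\mathcal J\xi,\xi')=B(\xi,\xi'),\qquad B(\mathcal J\xi,\xi')=-H(\xi,\xi').
$$

Consequently the spaces $\operatorname{span}(\xi_j,\mathcal J\xi_j)$ are mutually orthogonal for both forms. With $h_j=H(\xi_j)$, the Gram matrices of $H$ and $B$ on the pair $\xi_j,\mathcal J\xi_j$ are

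$$
\begin{bmatrix}h_j&\beta_j\\ \beta_j&-h_j\end{bmatrix}
\quad\text{and}\quad
\begin{bmatrix}\beta_j&-h_j\\-h_j&-\beta_j\end{bmatrix}.
$$

Write $(h_j,\beta_j)=r_j(\cos2\theta_j,\sin2\theta_j)$ with $r_j>0$ and $0\le\theta_j<\pi/2$, and set

$$
e_j^+=\frac{\cos\theta_j\,\xi_j+\sin\theta_j\,\mathcal J\xi_j}{\sqrt{r_j}},\qquad
e_j^-=\frac{\sin\theta_j\,\xi_j-\cos\theta_j\,\mathcal J\xi_j}{\sqrt{r_j}} .
$$

The Gram matrices give $H(e_j^\pm)=\pm1$, $H(e_j^+,e_j^-)=0$ and $B(e_j^\pm)=0$. This proves 1 and 2.

We also have $\xi_j=\sqrt{r_j}(\cos\theta_j\,e_j^++\sin\theta_j\,e_j^-)$. Put $\tau_0=\cot\theta_1$, and $\tau_j=\tan\theta_j$ for $j\ge2$. Since $h_1=-1$ and $h_j=1$ for $j\ge2$, these numbers lie in $[0,1)$ and satisfy

$$
\frac{2\tau_0}{1-\tau_0^2}=\beta_1>\frac2t,\qquad \frac{2\tau_j}{1-\tau_j^2}=\beta_j<\beta_1 .
$$

Thus $\tau_j<\tau_0$, and 3 holds with $c_j=\tau_j/\tau_0$. ∎

The next lemma supplies the forced zero.

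**Lemma 3.4.** *Let $V,W\in\mathbb C^{n,n}$ satisfy $V^TW+W^TV=0$. Suppose that $V^*V-W^*W$ has $n-1$ positive eigenvalues and one negative eigenvalue. Then*

$$
\det(V+YW)+\det(V-Y^TW)=0\qquad\text{for all }Y\in\mathbb C^{n,n}. \tag{3.5}
$$

*Proof.* Suppose that $V$ is invertible. Then $M=WV^{-1}$ is skew-symmetric, so its nonzero singular values occur in pairs. Hence $I-M^*M$, which is congruent to $V^*V-W^*W$, has an even number of negative eigenvalues. This is a contradiction, so $V$ is singular. The form $V^*V-W^*W$ is nonpositive on $\ker V$, and therefore $\dim\ker V=1$. Also $W$ does not vanish on $\ker V$, because the form is nondegenerate.

For invertible $S$ and $R$, replacing $(V,W)$ by $(S^{-T}VR,SWR)$ affects neither the relation $V^TW+W^TV=0$ nor the truth of (3.5). We may thus assume that $V$ has zero first column and that the first column of $W$ is $(1,0,\dots,0)^T$. The relation then forces the first row of $V$ to vanish. After further column operations, $V=0\oplus I_{n-1}$ and $W=1\oplus N$, where $N^T=-N$.

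Put $M_s=s\oplus N$. Since $M_s^T=-M_{-s}$,

$$
\det(I+YM_s)=\det(I+Y^TM_s^T)=\det(I-Y^TM_{-s}).
$$

Both sides are affine in $s$. The coefficient of $s$ is $\det(V+YW)$ on the left and $-\det(V-Y^TW)$ on the right. ∎

**Lemma 3.5.** *Let $t>0$, and let $P,Q\in\mathbb C^{n,n}$ satisfy*

$$
\|Px\|^2+\|Q^*y\|^2+t|y^*(P-Q)x|<\|x\|^2+\|y\|^2\qquad((x,y)\ne0). \tag{3.6}
$$

*Let $\tau_0\in(0,1)$ with $\tau_0/(1-\tau_0^2)>1/t$. Then there is a matrix function $\Phi$, holomorphic with $\|\Phi\|<1$ near the closed unit disc, such that $\Phi(\tau_0)=P$ and $\Phi(-\tau_0)=Q$.*

*Proof.* By (3.6), $\|P\|<1$ and $\|Q\|<1$. Substituting $x=(I-P^*P)^{-1/2}x'$ and $y=(I-QQ^*)^{-1/2}y'$ with unit vectors $x',y'$ shows that

$$
N=(I-QQ^*)^{-1/2}(P-Q)(I-P^*P)^{-1/2}
$$

satisfies $\|N\|\le2/t<2\tau_0/(1-\tau_0^2)$.

By Lemma 2.5, $Z=m_Q(P)$ equals $NY$ with $Y^*Y=I-Z^*Z$. Hence $\|Z\|^2\le\|N\|^2(1-\|Z\|^2)$, which gives $\|Z\|<2\tau_0/(1+\tau_0^2)$. The required function is

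$$
\Phi(\tau)=m_Q^{-1}\Big(\frac{1+\tau_0^2}{2\tau_0}\cdot\frac{\tau+\tau_0}{1+\tau_0\tau}\,Z\Big).\qquad∎
$$

*Proof of Theorem 3.1.* The case $\epsilon=0$ is clear, so let $\epsilon>0$. Put $\omega=\sin\frac\pi{2n}$, and note that $\omega\ge1/n$. If $\|X\|<\omega$, then every eigenvalue of $I+X$ is nonzero and has argument of modulus less than $\pi/(2n)$. Thus

$$
\operatorname{Re}\det(I+X)>0\qquad(X\in\mathbb C^{n,n},\ \|X\|<\omega). \tag{3.7}
$$

Suppose that $\eta^{\mathbb S}(z,G)>\eta:=\epsilon/\omega$. Take $\rho,t,A$ from Lemma 3.2, and put

$$
P=\frac{\Delta(z)}{\omega\rho},\qquad Q=-\frac{\Delta^\sharp(z)^T}{\omega\rho}.
$$

Since $G^\sharp=G$,

$$
2\rho^{-n}q(z)=\det(A+\omega P)+\det(A-\omega Q^T). \tag{3.8}
$$

We show that this number is nonzero.

By (2.1), the tuple of size $2n$ given by

$$
D_j=\frac1\omega\begin{bmatrix}0&\Delta_j\\(\Delta^\sharp)_j&0\end{bmatrix}
$$

is structured, and its norm is at most $\eta$. Inequality (3.3) for this tuple and the vector $(\bar y,x)$ is exactly (3.6). In particular, $\|P\|,\|Q\|<1$. If $\sigma_{\min}(A)\ge1$, we divide (3.8) by $\det A$ and conclude from (3.7).

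Now let $\sigma_{\min}(A)<1$. Take $e_j^\pm,c_j,\tau_0$ from Lemma 3.3 and $\Phi$ from Lemma 3.5. For $0\le s\le1$, let $V_s(\tau)$ and $W_s(\tau)$ be the upper and lower $n\times n$ blocks of the matrix with columns

$$
\tau e_1^++se_1^-,\qquad e_j^++s\tau c_je_j^-\quad(j=2,\dots,n).
$$

For $|\tau|=1$ these columns are independent, and

$$
V_s^*V_s-W_s^*W_s=\operatorname{diag}(1-s^2,\,1-s^2c_2^2,\dots,1-s^2c_n^2)\succeq0 .
$$

A vector in $\ker V_s$ would therefore also lie in $\ker W_s$. So on the unit circle $V_s$ is invertible and $\|W_sV_s^{-1}\|\le1$.

It follows that the winding number of $\det V_s$ along the circle does not depend on $s$. It equals $1$, because $\det V_0(\tau)=\tau\det V_0(1)$.

Write $V=V_1$ and $W=W_1$, and consider the holomorphic function

$$
F(\tau)=\det\big(V(\tau)+\omega\Phi(\tau)W(\tau)\big)+\det\big(V(\tau)-\omega\Phi(-\tau)^TW(\tau)\big).
$$

By (3.7), $\operatorname{Re}(F/\det V)>0$ on the unit circle. By the argument principle, $F$ has exactly one zero in the unit disc.

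At $\tau=0$ the columns are $e_1^-,e_2^+,\dots,e_n^+$. By parts 1 and 2 of Lemma 3.3, the matrices $V(0),W(0)$ satisfy the hypotheses of Lemma 3.4. Hence $F(0)=0$, and consequently $F(\tau_0)\ne0$.

By part 3 of Lemma 3.3, $V(\tau_0)=AW(\tau_0)$. Thus $F(\tau_0)$ equals $\det W(\tau_0)$ times the right-hand side of (3.8). Therefore $q(z)\ne0$. ∎

**Remark 3.6.** (a) The transposition matters. For the symmetry $G(-z)=-G(z)$, take $G=zI_2$ and $\Delta=\epsilon\operatorname{diag}(1,-1)$. The averaged determinant is $z^2-\epsilon^2$. However, an odd pencil $z(I+D_1)$ is singular at $z=\epsilon$ only if $\|D_1\|\ge1$.

(b) The number $q(z)$ depends only on $\widetilde G(z)$ and $\widetilde G^\sharp(z)$. So $\widetilde G$ may also have perturbed weights and poles. In that case (3.1) holds with $\epsilon=\|\Delta\|$ for any tuple $\Delta$ that satisfies $\Delta(z)=\widetilde G(z)-G(z)$ and $\Delta^\sharp(z)=\widetilde G^\sharp(z)-G(z)$ at the point in question.

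### 3.2. Hermitian and related structures

For $*$-structures, the computed spectrum alone is not enough in general, as Theorem 3.13 will show. We therefore modify the input of the solver.

A *damping weight* is a structured tuple $p$ of size $1$ with $\|p\|\le1$. For every Hermitian matrix $H$ the tuple $pH$ is structured, whereas $(ipI)^\sharp=-ipI$. The solver is applied to $G+i\delta pI$.

**Theorem 3.7.** *Let $G$ be an $n\times n$ RMF of the form (1.1) with a $*$-structure. Let $p$ be a damping weight, let $\delta>0$, and let $\Delta$ be any tuple with $\|\Delta\|\le\epsilon$. Let $q$ be the symmetrized determinant of $\widetilde G=G+i\delta pI+\Delta$. Suppose that $q(z)=0$, $p(z)\ne0$ and*

$$
\gamma=\gamma(z):=\frac{\epsilon\,\alpha(z)}{\delta\,|p(z)|}<1 .
$$

*Then*

$$
\eta^{\mathbb S}(z,G)\le\epsilon+\delta\,(1+3\gamma)\sqrt{\frac{1+\gamma}{1-\gamma}}\,\cot\frac\pi{2n}. \tag{3.9}
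$$

*In particular, $\eta^{\mathbb S}(z,G)\le3n\delta$ if $\gamma\le\frac12$.*

We first prove a scalar statement.

**Lemma 3.8.** *Let $r=\cot\frac\pi{2n}$, and suppose that $\prod_{j=1}^n(g_j+i)+\prod_{j=1}^n(g_j-i)=0$. Then there are $\theta_j\ge0$ with sum $1$ such that*

$$
\sum_j\theta_j\operatorname{Im}g_j=0,\qquad \sum_j\theta_j|g_j|^2\le r^2 .
$$

*Proof.* For $n=1$ we have $g_1=0$. Let $n\ge2$ and suppose that the conclusion fails. Then the convex hull of the points $(\operatorname{Im}g_j,|g_j|^2)$ is strictly separated from $\{0\}\times(-\infty,r^2]$. So there are $t_1\in\mathbb R$ and $t_2\ge0$ with

$$
t_1\operatorname{Im}g_j+t_2(|g_j|^2-r^2)>0\qquad\text{for all }j .
$$

We may increase $t_2$ slightly to make it positive. Then all $g_j$ lie outside a closed disc that contains $[-r,r]$.

By Lemma 2.4, $(g+i)^n+(g-i)^n=0$ for some $g$ outside this disc. But the roots of this equation are $\cot\frac{(2k-1)\pi}{2n}$, $k=1,\dots,n$, and they lie in $[-r,r]$. ∎

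*Proof of Theorem 3.7.* Write $\Delta=\Delta'+i\Delta''$, where $\Delta'=\frac12(\Delta+\Delta^\sharp)$ and $\Delta''=\frac1{2i}(\Delta-\Delta^\sharp)$. Both tuples are structured and have norm at most $\epsilon$. Put

$$
A=\frac{G(z)+\Delta'(z)}{\delta p(z)},\qquad E=\frac{\Delta''(z)}{\delta p(z)},\qquad K=I+E .
$$

Then $\|E\|\le\gamma$. Since $|p(z)|\le\alpha(z)$, we also have $\epsilon\le\gamma\delta$.

The equation $q(z)=0$ reads $\det(A+iK)+\det(A-iK)=0$. Hence the eigenvalues $g_1,\dots,g_n$ of $K^{-1}A$ satisfy the hypothesis of Lemma 3.8. Let $\theta_j$ be the resulting weights. Choose unit vectors $x_j$, not necessarily independent, with $Ax_j=g_jKx_j$. Put $\nu_j=x_j^*Ex_j$, so that $|\nu_j|\le\gamma$.

Let $\theta_j'$ be proportional to $\theta_j/(1+\operatorname{Re}\nu_j)$, with sum $1$. Then $\theta_j'\le\frac{1+\gamma}{1-\gamma}\theta_j$, and so

$$
\sum_j\theta_j'(1+\operatorname{Re}\nu_j)\operatorname{Im}g_j=0,\qquad
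\sum_j\theta_j'|g_j|^2\le R^2,\qquad R:=r\sqrt{\frac{1+\gamma}{1-\gamma}}. \tag{3.10}
$$

Lemma 2.6 with $C=A$ and $M=A^*A$ gives a unit vector $x$ such that

$$
x^*Ax=\sum_j\theta_j'g_j(1+\nu_j),\qquad\|Ax\|\le(1+\gamma)R .
$$

Put $\nu=\sum_j\theta_j'(\operatorname{Re}g_j)\nu_j$. By (3.10), $\operatorname{Im}x^*Ax=\operatorname{Im}\nu$ and $|\nu|\le\gamma R$. By Lemma 2.3, there is a Hermitian matrix $H$ with $Hx=Ax-\nu x$ and $\|H\|\le(1+2\gamma)R$.

The scalar tuple $c=\sum_j\theta_j'(\operatorname{Re}g_j)\,x_j^*\Delta''x_j$ is a real combination of structured tuples, so it is structured. It satisfies $c(z)=\delta p(z)\nu$ and $\|c\|\le\epsilon R\le\gamma\delta R$. Therefore $D=\Delta'-cI-\delta pH$ is structured, and

$$
(G(z)+D(z))x=\delta p(z)(Ax-\nu x-Hx)=0,\qquad \|D\|\le\epsilon+\delta(1+3\gamma)R .
$$

This proves (3.9).

For $\gamma\le\frac12$, the bound is at most $\delta\big(\frac12+\frac{5\sqrt3}2r\big)$. This is at most $3n\delta$, because $r=0$ for $n=1$, $r=1$ for $n=2$, and $r\le2n/\pi$ for $n\ge3$. ∎

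**Remark 3.9.** A few damping weights cover the whole plane. For a matrix polynomial of degree $d\ge1$, use the following pairs:

- $1$ and $z^d$ in the Hermitian case;
- $1$ and $(iz)^d$ in the $*$-even case;
- $i$ times these pairs in the skew-Hermitian and $*$-odd cases, respectively;
- $1+z^d$ and $i(1-z^d)$ in the $*$-palindromic case.

At each $z$, one weight of the pair satisfies $|p(z)|\ge\max(1,|z|^d)\ge\alpha(z)/(d+1)$. So with $\delta=2(d+1)\epsilon$, the two regions $\gamma\le\frac12$ cover $\mathbb C$.

For a general RMF, one of $w_j$ and $iw_j$ is a damping weight for each $j$. Thus $m+2$ regions suffice, with $\delta=2(d+m+1)\epsilon$.

For a Hamiltonian matrix, one run is enough.

**Corollary 3.10.** *Let $n$ be even and $J=\begin{bmatrix}0&I\\-I&0\end{bmatrix}$. Let $M\in\mathbb C^{n,n}$ be Hamiltonian, that is, $(JM)^*=JM$. Let $\mu_1,\dots,\mu_n$ be the eigenvalues of $M+2i\epsilon J+E$, where $\epsilon>0$ and $\|E\|\le\epsilon$. Then every zero of*

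$$
\prod_k(z-\mu_k)+\prod_k(z+\bar\mu_k)
$$

*is an eigenvalue of a complex Hamiltonian matrix within distance $6n\epsilon$ of $M$.*

*Proof.* The pencil $G=zJ-JM$ is $*$-even, and $J(zI-M-2i\epsilon J-E)=G+2i\epsilon I-JE$. Apply Theorem 3.7 and Remark 2.2 with only the constant coefficient perturbed. Here $p=\alpha=1$, $\delta=2\epsilon$ and $\gamma=\frac12$. ∎

### 3.3. Forward errors and the structured condition number

Small backward errors do not by themselves show that every eigenvalue is approximated. The next result does. Its first part applies to multiple and clustered eigenvalues as well.

**Theorem 3.11.** *In the setting of Theorem 3.1, put $\eta=\epsilon/\sin\frac\pi{2n}$ and $\delta=0$. In the setting of Theorem 3.7, put $\eta=3n\delta$.*

1. *Let $\Omega$ be a bounded domain with piecewise smooth boundary whose closure contains no pole of a weight. Suppose that $\eta^{\mathbb S}(z,G)>\eta$ on $\partial\Omega$. For a $*$-structure, suppose also that $p\ne0$ and $\gamma\le\frac12$ on $\partial\Omega$. Then $q$ and $\det G$ have the same number of zeros in $\Omega$, counted with multiplicity.*

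2. *Let $\lambda$ be a simple eigenvalue of $G$. For small $\epsilon+\delta$, the function $q$ has exactly one zero $\hat\lambda$ near $\lambda$, and*

$$
|\hat\lambda-\lambda|\le\kappa^{\mathbb S}(\lambda,G)\,\epsilon+O\big((\epsilon+\delta)^2\big),
$$

*where the implied constant depends on $G$ and $\lambda$.*

*Proof.* For $0\le s\le1$, let $q_s$ be the symmetrized determinant of $G+s(\widetilde G-G)$. For $s>0$ this replaces $\epsilon$ and $\delta$ by $s\epsilon$ and $s\delta$, and it leaves $\gamma$ unchanged. By Theorems 3.1 and 3.7, $q_s$ has no zero on $\partial\Omega$. Neither has $q_0=\det G$. Part 1 follows from the argument principle.

For part 2, put $\Delta'=\frac12(\Delta+\Delta^\sharp)$ and $N=\frac12(\widetilde G-\widetilde G^\sharp)$, so that $\|N\|\le\epsilon+\delta$. Uniformly near $\lambda$,

$$
q=\tfrac12\big(\det(G+\Delta'+N)+\det(G+\Delta'-N)\big)=\det(G+\Delta')+O\big((\epsilon+\delta)^2\big).
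$$

Since $\lambda$ is a simple zero of $\det G$, there is a unique nearby zero of $q$, and it satisfies

$$
\hat\lambda-\lambda=-\frac{y^*\Delta'(\lambda)x}{y^*G'(\lambda)x}+O\big((\epsilon+\delta)^2\big).
$$

The result follows because $\Delta'$ is structured and $\|\Delta'\|\le\epsilon$. ∎

### 3.4. Optimality

We now compare symmetrization with every other way of correcting a computed spectrum.

**Definition 3.12.** Fix a structure for $n\times n$ pencils. A *rule* $\mathcal R$ assigns a set $\mathcal R(\mu)\subseteq\mathbb C$ to each unordered $n$-tuple $\mu$ of complex numbers. The rule *has constant $C$* if the following conditions hold whenever $G$ is a regular structured pencil and $\mu$ is the spectrum of a pencil $G+\Delta$:

(i) $\eta^{\mathbb S}(z,G)\le C\|\Delta\|$ for all $z\in\mathcal R(\mu)$;

(ii) $\mathcal R(\mu)$ meets every open disc that contains an eigenvalue of $G$ and on whose boundary $\eta^{\mathbb S}(\cdot,G)>C\|\Delta\|$.

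Condition (ii) says that no eigenvalue is lost. No continuity or computability is required of a rule. By Theorems 3.1 and 3.11, symmetrization has constant $1/\sin\frac\pi{2n}$ for every T-structure.

**Theorem 3.13.** *Let $n\ge2$.*

1. *Let $\mathcal R$ have a finite constant for T-odd pencils, and let $\mu\in\mathbb C^n\setminus\{0\}$. Then, as $a\downarrow0$, the set $a^{-1}\mathcal R(a\mu)$ converges in the Hausdorff distance to the solution set of (1.3).*
2. *For T-odd, T-even or T-palindromic pencils, the infimum $C_n$ of the constants of all rules satisfies*

$$
\cot\frac\pi{2n}\le C_n\le\frac1{\sin\frac\pi{2n}},\qquad\text{and hence}\qquad C_n=\frac{2n}\pi+O\Big(\frac1n\Big).
$$

3. *For Hermitian pencils, no rule has a finite constant.*

*Proof.* 1. Let $C$ be a constant for $\mathcal R$, and let $\mathcal Z$ be the solution set of (1.3). Choose $u\in\mathbb C^n$ with $u_k^2=\mu_k$. Let $K$ be the skew-symmetric matrix with $K_{jk}=u_ju_k$ for $j<k$. The matrices $K\pm uu^T$ are triangular with diagonal $\pm\mu$. Since $\det(\zeta I-K-suu^T)$ is affine in $s$,

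$$
2\det(\zeta I-K)=\prod_k(\zeta-\mu_k)+\prod_k(\zeta+\mu_k).
$$

So $\mathcal Z$ is the spectrum of $K$.

Fix an invertible $S$ with $Su=(1,0,\dots,0)^T$. For $0<a<1$, put $X=\operatorname{diag}(a,1,\dots,1)\,S$ and

$$
G(z)=X\Big(\frac zaI-K\Big)X^T,\qquad\Delta(z)=-Xuu^TX^T .
$$

Then $G$ is T-odd with spectrum $a\mathcal Z$, the spectrum of $G+\Delta$ is $a\mu$, and $\|\Delta\|=a^2$.

Let $D_0+zD_1$ be T-odd with norm at most $Ca^2$. The $(1,1)$ entry of $D_0$ is zero. Hence, at $z=a\zeta$,

$$
\|X^{-1}(D_0+zD_1)X^{-T}\|\le\|S^{-1}\|^2\,Ca\,(3+|\zeta|).
$$

For each $r>0$, there is $c>0$ such that $\sigma_{\min}(\zeta I-K)\ge c(3+|\zeta|)$ whenever $\operatorname{dist}(\zeta,\mathcal Z)\ge r$. So for all small $a$,

$$
\eta^{\mathbb S}(a\zeta,G)>C\|\Delta\|\qquad\text{whenever }\operatorname{dist}(\zeta,\mathcal Z)\ge r .
$$

Take $r$ less than half of every distance between distinct points of $\mathcal Z$. By (i), each point of $a^{-1}\mathcal R(a\mu)$ lies within $r$ of $\mathcal Z$. By (ii), each point of $\mathcal Z$ lies within $r$ of $a^{-1}\mathcal R(a\mu)$.

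2. Only the lower bound remains to be proved. For T-odd pencils, take $\mu=(1,\dots,1)$. Then $\mathcal Z$ contains $\zeta_0=i\cot\frac\pi{2n}$. By part 1, $\mathcal R(a\mu)$ contains a point $z_a=a(\zeta_0+o(1))$.

The spectrum $a\mu$ also arises from $G=zI$ and $\Delta=-aI$. For this pencil, (i) gives

$$
Ca\ge\eta^{\mathbb S}(z_a,zI)\ge\frac{|z_a|}{1+|z_a|}.
$$

Letting $a\downarrow0$ yields $C\ge\cot\frac\pi{2n}$.

Every T-even or T-palindromic pencil has the form $g(z)D_0+h(z)D_1$, with $D_0$ skew-symmetric and $D_1$ symmetric. Here $(g,h)=(z,1)$ or $(1-z,1+z)$, respectively. Its norm is at least $\max(\|D_0\|,\|D_1\|)$, and $g(z)Y$ has norm $\|Y\|$ for every matrix $Y$.

Replace both test pencils above by $g\,G(h/g)$, and their constant perturbations by $g\Delta$. The lower bounds on $\eta^{\mathbb S}$ remain valid in the variable $h/g$. Small discs about $a\zeta_0$ in that variable are discs in the $z$-plane. So the same argument applies.

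3. Let $a>0$, and let $\mu=(ia,-ia,0,\dots,0)$. This is the exact spectrum of the Hermitian pencil

$$
\begin{bmatrix}0&z-ia\\z+ia&0\end{bmatrix}\oplus zI_{n-2}.
$$

By (ii) with $\Delta=0$, the set $\mathcal R(\mu)$ contains a nonreal point.

The same spectrum arises from $G=zI_n$ and $\Delta=-\operatorname{diag}(\mu)$, for which $\|\Delta\|=a$. A Hermitian perturbation of $zI_n$ of norm less than $1$ leaves the leading coefficient positive definite, so all eigenvalues stay real. Hence (i) gives $Ca\ge1$ for every $a>0$, which is impossible. ∎

## 4. Conclusion

For T-even, T-odd and T-palindromic problems, structured condition numbers can be far smaller than unstructured ones. We have shown that the corresponding accuracy can be recovered from the output of an unstructured backward stable solver. Symmetrizing the determinant gives each eigenvalue a structured backward error within a factor $1/\sin\frac\pi{2n}$ of the solver's own. For pencils with these structures, no rule based on the spectrum improves this factor by more than $O(1/n)$. For Hermitian and related structures, the same operation works after a small damping, in the region where the damping dominates the solver's error.

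Our theorems provide a separate structured perturbation for each eigenvalue. They do not provide one perturbation for the whole spectrum, and the perturbations are complex even when the data are real. We have also treated the zeros of $q$ as exactly computed. A rounding error analysis of this scalar step and an extension to real structures are natural next problems.
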